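# Multivariate tail probabilities from maximized likelihoods, and the failure of normal formulas beyond two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the probability of an event defined by $d$ inequalities is determined to third order, with relative error, by the ordinary output of $2^d$ likelihood maximizations. The formula is the same for all models and uses no derivative beyond the second. It applies to continuous and lattice means, to conditional distributions, and to posterior probabilities of nonlinear constraints. In one and two dimensions it can be written with the normal distribution function. In three or more, we prove that a normal orthant probability with smooth arguments generally cannot attain even the correct exponential order. The only exponential family for which it always can is the normal family.

## 1. Introduction

Let $\bar X$ be the mean of $n$ independent copies of a random vector with cumulant generating function $K$. We consider probabilities such as $P(\bar X_1\ge x_1,\dots,\bar X_d\ge x_d)$, together with their conditional and Bayesian counterparts. For $d=1$, the standard approximations have two properties: they require only likelihood fits, and they are built on the normal distribution function. We determine what becomes of each property when $d>1$.

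The first survives in every dimension. One formula, evaluated at the signed roots and Wald-type statistics of the $2^d$ submodels, has relative error $O(n^{-3/2})$ for deviations of order $n^{-1/2}$, and $O(n^{-1})$ uniformly over compact sets of ordinates (Theorem 2.1). The second survives exactly when $d\le2$ (Theorem 5.1).

Lugannani and Rice [15] gave the univariate formula, and Skovgaard [19] its conditional version. Barndorff-Nielsen [1] introduced the closely related statistic $r^*$, and DiCiccio and Martin [4] treated posterior tail areas. These formulas reach third order without third or fourth derivatives, but each concerns a single inequality.

Wang [20] obtained a bivariate approximation. Kolassa [8] treated any dimension by an expansion that uses higher derivatives of $K$ and restricts the sign of the saddlepoint. Expansions with higher derivatives can be lengthened to gain accuracy. Our question is whether those derivatives are needed at all.

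Kolassa and Li [10], whose paper is our starting point, proposed a formula for general $d$ based on the signed roots of one nested sequence of submodels. Kim and Kim [7] applied these methods to conditional expectations. The formula of [10] depends on the order of the coordinates and uses third derivatives. Its relative error is also not uniform in the tail. For two independent coordinates, its omitted term is the product of two univariate corrections. At a fixed ordinate above the mean, the ratio of this term to the probability tends to $(1-u_1/w_1)(1-u_2/w_2)$, in the notation below. Li [13] discusses the further difficulty of consistency under reflection. We use all nested sequences at once.

Several tools are borrowed. The integration by parts is that of Bleistein [3]. For normal laws, differential systems for orthant probabilities appear in Plackett [18] and Koyama and Takemura [12], and dissections into iterated integrals in Miwa, Hayter and Kuriki [16]. The idea that critical values and monodromy determine such a system comes from the theory of Birkhoff normal forms and Frobenius manifolds [5]. We prove the uniform, real-variable statement that we need.

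The results apply to tests of several one-sided hypotheses, such as the conditional test for case-control data in [10]. These events differ from the tails of a single likelihood ratio statistic, for which see [11].

Section 2 states the formula in a framework covering all the applications. Section 3 proves the error bound. Section 4 treats conditional, lattice and posterior distributions. Section 5 decides when a normal formula exists. Section 6 gives three examples.

## 2. Multivariate formula

Let $m\ge d$ and $n\ge1$. Consider the distribution on $\mathbb R^m$ with density proportional to
$$e^{-nI(y)}\{a(y)+a_1(y)/n\}.\tag{2.1}$$
We assume that there are positive constants $c,C_0,C_1,\dots$ such that:

- $I''\ge c\,\mathrm{Id}$, and $\min I=0$ is attained within distance $C_0$ of the origin;
- $a\ge c$ and $a+a_1/n\ge c$;
- for each $k\ge0$, the $k$th derivatives of $I''$, $a$ and $a_1$ are bounded by $C_k$.

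In Sections 2 and 3, all bounds depend only on these constants, on $m$, and on any order of approximation named in the statement. Section 4 replaces these global assumptions by local ones.

The ordinate has been moved to the origin. Let $\chi$ be a function of the signs $\sigma_j=\operatorname{sgn}y_j$, $j\in D=\{1,\dots,d\}$, with $|\chi|\le1$. We approximate its expectation $P$ under (2.1).

For $S\subseteq D$, let $H_S=\{y:y_j=0\text{ for }j\in S\}$. Let $p_S$ minimize $I$ on $H_S$, let $\ell_S=I(p_S)$, and let $J_S$ be the Hessian determinant of $I|_{H_S}$ at $p_S$. An empty determinant is 1. Writing $S+j$ for $S\cup\{j\}$, define
$$w_{j|S}=-\operatorname{sgn}\{(p_S)_j\}\sqrt{2(\ell_{S+j}-\ell_S)},\qquad
u_S=\frac{a(p_\varnothing)}{a(p_S)}\Big(\frac{J_S}{J_\varnothing}\Big)^{1/2}\prod_{j\in S}\partial_jI(p_S).\tag{2.2}$$
We abbreviate $w_{j|\varnothing}$ to $w_j$.

Assume that no $w_{j|S}$ is zero. Then $u_S\ne0$, and $\ell_S<\ell_T$ whenever $S\subsetneq T$. No lower bound on $|w_{j|S}|$ is assumed. The excluded ordinates are nowhere dense and $P$ is continuous in the ordinate, so any limiting value of the formula at an excluded ordinate will satisfy the same error bound.

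Let $\chi_S$ be obtained from $\chi$ by taking, for each $j\in S$, the value at $\sigma_j=1$ minus the value at $\sigma_j=-1$. We regard it as a function on $H_S$. Put
$$e_S(n)=(2\pi n)^{-|S|/2}e^{-n\ell_S}.$$
Given numbers $W_{ST}$, $S\subsetneq T$, define functions recursively, starting from $S=D$, by
$$F_S(n)=\chi_S(p_S)+\sum_{T\supsetneq S}W_{ST}\int_n^\infty\frac{e_T(t)}{e_S(t)}F_T(t)\,dt.\tag{2.3}$$
Write $E_{ST}$ for $F_S$ in the special case $\chi=\prod_{j\in T}(\sigma_j/2)$. The numbers $W_{ST}$ are fixed by a parity condition in $\sqrt n$.

**Lemma 2.1.** *There is exactly one choice of the $W_{ST}$ for which every $n^{|T\setminus S|/2}E_{ST}(n)$, $S\subseteq T$, extends to an entire function of $n$. It depends only on the signed roots.*

*Proof.* We use induction on $k=|T\setminus S|$, noting that $E_{TT}=1$ and that $E_{RT}=0$ unless $R\subseteq T$. Put $\Delta=\ell_T-\ell_S$. Then $E_{ST}'=-n^{-k/2}h(n)$, where
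$$h(n)=W_{ST}(2\pi)^{-k/2}e^{-n\Delta}+n^{k/2}\sum_{S\subsetneq R\subsetneq T}W_{SR}\frac{e_R}{e_S}E_{RT}$$
is entire. Termwise integration gives
$$E_{ST}(n)=\beta\,\eta_k(n)+n^{-k/2}\psi(n),\tag{2.4}$$
with $\psi$ entire, $\eta_k=1$ for odd $k$, and $\eta_k=\log n$ for even $k$. The condition is $\beta=0$.

For odd $k$, $\beta$ is $E_{ST}(\infty)$ plus the Hadamard finite part of $\int_0^\infty t^{-k/2}h(t)\,dt$. For even $k$, $-\beta$ is the coefficient of $t^{k/2-1}$ in $h(t)$. Thus $\beta$ is affine in $W_{ST}$ with slope $\gamma_k\Delta^{k/2-1}$, where
$$\gamma_k=(2\pi)^{-k/2}\Gamma(1-k/2)\quad(k\text{ odd}),\qquad \gamma_k=\frac{(-2\pi)^{-k/2}}{(k/2-1)!}\quad(k\text{ even}).$$
The slope is nonzero. ∎

The proof gives $W_{S,S+j}=w_{j|S}/2$, and $W_{ST}=0$ when $k=2$. Section 6 gives a closed form for $k=3$.

Call a matrix indexed by subsets *triangular* if its $(S,T)$ entry vanishes unless $S\subseteq T$. Make $W$ a triangular matrix by setting $W_{SS}=\ell_S$. Define a triangular matrix $L$ by
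$$L_{SS}=1,\qquad L_{ST}=\frac1{\ell_S-\ell_T}\sum_{S\subseteq R\subsetneq T}L_{SR}W_{RT},$$
so that $LW=\operatorname{diag}(\ell)L$. Our approximation is
$$\hat P=\sum_{S\subseteq T\subseteq D}\frac{L_{ST}}{u_S}\,e_T(n)F_T(n).\tag{2.5}$$

**Theorem 2.1.** *Let $\chi$ be the indicator of a nonempty union of orthants. Then*
$$|\hat P/P-1|\le Cn^{-3/2}\sqrt{\log(e/P)}\le C'n^{-1}.\tag{2.6}$$

For $d=1$ and the event $y_1>0$, (2.5) is the Lugannani–Rice formula
$$\bar\Phi(\sqrt n\,w)+n^{-1/2}\phi(\sqrt n\,w)(1/u-1/w).$$

The formula does not depend on the order of the coordinates. It is linear in $\chi$ and equals 1 for $\chi=1$, so it obeys inclusion–exclusion exactly. If $\chi$ does not involve $\sigma_j$, all terms with $j\in T$ vanish, and the formula for the remaining inequalities results.

The formula is also unchanged when $(n,\ell_S,u_S)$ is replaced by $(\lambda n,\ell_S/\lambda,\lambda^{-|S|/2}u_S)$. Indeed, with $k=|T\setminus S|$, this multiplies $W_{ST}$ by $\lambda^{k/2-1}$ and $L_{ST}$ by $\lambda^{k/2}$. For a normal law, dividing the mean by $\sqrt\lambda$ and multiplying $n$ by $\lambda$ produces this change and preserves $P$. Letting $\lambda\to\infty$ in (2.6) shows that (2.5) is exact for normal laws.

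## 3. Multivariate distribution approximation

We prove Theorem 2.1. The integrals over the subspaces $H_S$ satisfy a triangular differential system in $n$. We show that a bounded change of basis turns this system into (2.3), however close together the $\ell_S$ may be.

Let $\mathbb E_S$ denote expectation under the density proportional to $e^{-nI}$ on $H_S$, and put $Y_S=e_S\mathbb E_S\chi_S$. Let $\ell_S^\chi$ be the infimum of $I$ over the part of $H_S$ where $\chi_S\ne0$, with $\ell_S^\chi=\infty$ if that part is empty. Then
$$\ell_S\le\ell_S^\chi\le\ell_T^\chi\qquad(S\subseteq T).$$
We write $O_S(n^{-N})$ for $O(n^{-N}e^{-n\ell_S^\chi})$.

A *symbol* is a polynomial in $1/n$, of bounded degree and with bounded coefficients, that does not depend on $\chi$. A superscript 0 denotes its constant term. A smooth function is *tame* if each of its derivatives has a uniform polynomial bound. Finally, let $V$ be the triangular matrix with entries
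$$V_{SR}=(J_S/J_R)^{1/2}\Big/\prod_{j\in R\setminus S}\partial_jI(p_R).$$

**Lemma 3.1.** *For tame $g$ on $H_S$ and every $N$, there are symbols $A_{ST}$ such that*
$$e_S\mathbb E_S(g\chi_S)=\sum_{T\supseteq S}A_{ST}Y_T+O_S(n^{-N}),\qquad
\sum_TA^0_{ST}V_{TR}=g(p_R)V_{SR}\quad(R\supseteq S).\tag{3.1}$$

*Proof.* Put
$$\Pi_S[g]=n^{-|S|}(n/2\pi)^{m/2}\int_{H_S}e^{-nI}g\chi_S\,dy.$$
When $\ell_S^\chi$ is finite it is at most $I(0)$, and so $\Pi_S[g]=O_S(n^{m/2})$.

The gradient of $I|_{H_S}$ is a diffeomorphism, and its derivatives of positive order, and those of its inverse, are bounded. Taylor's formula in the coordinates given by this gradient yields
$$g=g(p_S)+\sum_{j\notin S}g_j\,\partial_jI\tag{3.2}$$
with tame $g_j$. Here $j$ ranges over $\{1,\dots,m\}\setminus S$. Integration by parts gives
$$\Pi_S[g]=g(p_S)\Pi_S[1]+\sum_{j\in D\setminus S}\Pi_{S+j}[g_j]+\frac1n\Pi_S\Big[\sum_{j\notin S}\partial_jg_j\Big].\tag{3.3}$$
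Iteration expresses $\Pi_S[g]$ through the $\Pi_T[1]$, with symbols as coefficients, to any order.

Now $\Pi_S[g]=z_Se_S\mathbb E_S(g\chi_S)$, where $z_S$ depends on neither $g$ nor $\chi$ and is bounded above and away from zero. By Laplace's method, $z_S$ agrees to any order with a symbol whose constant term is $J_S^{-1/2}$. This proves the first assertion.

For the second, fix $R$. Put $\lambda_S[g]=g(p_R)/\prod_{j\in R\setminus S}\partial_jI(p_R)$ if $S\subseteq R$, and $\lambda_S[g]=0$ otherwise. Evaluate (3.2) at $p_R$, where $\partial_jI=0$ for $j\notin R$. This shows that $\lambda$ satisfies (3.3) without its last term. Hence it satisfies the iterated identity with each symbol replaced by its constant term. Multiplication by $(J_S/J_R)^{1/2}$ gives the assertion. ∎

We have $(\mathbb E_S\chi_S)'=-\mathbb E_S(I\chi_S)+\mathbb E_SI\cdot\mathbb E_S\chi_S$. Apply Lemma 3.1 with $g=I$. The choice $\chi=\prod_{j\in S}(\sigma_j/2)$ shows that $A_{SS}$ agrees with $\mathbb E_SI$ to arbitrarily high order. Therefore, for every $N$, the vector $Z=Y$ satisfies
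$$Z_S'=-\Big(\ell_S+\frac{|S|}{2n}\Big)Z_S-\sum_{T\supsetneq S}G_{ST}Z_T+O_S(n^{-N}),\tag{3.4}$$
with symbols $G_{ST}$. If we set $G_{SS}=\ell_S$, then (3.1) gives
$$G^0V=V\operatorname{diag}(\ell).\tag{3.5}$$

We shall pass to vectors $Z=BY$, where $B$ is a triangular matrix of symbols with unit diagonal. For any such vector, $Z_S=O_S(n^{m/2})$, and $Z_S/e_S$ is bounded and tends to $\chi_S(p_S)$ as $n\to\infty$.

Suppose that such a $Z$ satisfies (3.4) with $N$ large. Suppose also that, in the rows indexed by $S$ and its supersets, all the coefficients $G_{RT}$ of nonzero $Z_T$ are constants. Define $F$ by (2.3) with these constants. Then
$$Z_S=e_SF_S+O_S(n^{-N+d+1}).\tag{3.6}$$
To see this, integrate $(Z_R/e_R-F_R)'$ from $n$ to infinity, working downward from $R=D$. Since $\ell_R\le\ell_R^\chi\le\ell_T^\chi$ for $T\supseteq R$, each step loses at most one power of $n$.

The next lemma shows that the true integrals have the parity imposed in Lemma 2.1. A Laurent polynomial has *bounded degree* if its positive and negative exponents are bounded. No bound on its coefficients is implied.

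**Lemma 3.2.** *Let $R\subseteq T$ and $\ell_T-\ell_R\le\Delta$, where $0<\Delta\le1$. For every $M$, the function*
$$n^{|T\setminus R|/2}\,\mathbb E_R\prod_{j\in T\setminus R}\sigma_j$$
*is within $O(\Delta^M)$ of a Laurent polynomial in $n$ of bounded degree, on $\Delta^{-1/2}\le n\le2\Delta^{-1/2}$.*

*Proof.* Let $\xi$ be the gradient of $I|_{H_R}$ at $p_T$. Then $|\xi|\le C|p_T-p_R|\le C\Delta^{1/2}$. Put $\varepsilon=n^{-1/2}$, $\zeta=\sqrt n\,\xi$ and $y=p_T+\varepsilon z$. We have
$$n\{I(y)-\ell_T\}=\zeta^{\mathsf T}z+\int_0^1(1-t)\,z^{\mathsf T}I''(p_T+t\varepsilon z)z\,dt,$$
and $\sigma_j=\operatorname{sgn}z_j$ for $j\in T\setminus R$.

Regard the expectation as a function of independent variables $(\zeta,\varepsilon)$. By strong convexity, its derivatives are bounded on bounded sets. The substitution $z\mapsto-z$ shows that it is multiplied by $(-1)^{|T\setminus R|}$ when $(\zeta,\varepsilon)$ changes sign. Its Taylor polynomials therefore contain only terms whose degree has the parity of $|T\setminus R|$. On the stated interval both $\zeta$ and $\varepsilon$ are $O(\Delta^{1/4})$, so a Taylor polynomial of high enough degree gives the result. ∎

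**Lemma 3.3.** *The entries of $W$ are bounded. For every $N$, there is a unit triangular matrix $B$ of symbols such that $Z=BY$ satisfies (3.4) with $G=W$. Moreover, $B^0V=L^{-1}$.*

*Proof.* Treat the pairs $S\subsetneq T$ in order of nondecreasing $k=|T\setminus S|$. Suppose that, for every $N$, the entries at all earlier pairs can be made equal to those of $W$. In particular, those entries of $W$ are bounded. Put $\Delta=\ell_T-\ell_S$, which is bounded above.

*Step 1: reduction to a constant.* Replace $Z_S$ by $Z_S+hZ_T$, where $h$ is a symbol. This adds
$$\mathcal Lh=-h'+\Big(\Delta+\frac k{2n}\Big)h$$
to $G_{ST}$, and otherwise changes only entries with larger $k$. Since
$$\mathcal Ln^{-i}=\Delta n^{-i}+(i+k/2)n^{-i-1},\tag{3.7}$$
we can remove the powers of $1/n$ from $G_{ST}$, starting with the highest, without dividing by $\Delta$. So we may assume that $G_{ST}$ is a bounded constant $g$.

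*Step 2: a first bound on $g-W_{ST}$.* Take $\chi=\prod_{j\in T}(\sigma_j/2)$, so that $Z_R=0$ unless $R\subseteq T$. Let $\tilde E$ be $E_{ST}$ computed with $g$ in place of $W_{ST}$. By (3.6) and the proof of Lemma 2.1,
$$\frac{Z_S}{e_S}=\tilde E+O(n^{-N+2d+1}),\qquad
\tilde E=\beta\eta_k+n^{-k/2}\psi,\qquad
\beta=\gamma_k\Delta^{k/2-1}(g-W_{ST}),\tag{3.8}$$
with $\psi$ entire. By (3.6) again, $\tilde E(1)$ and the $E_{RT}(1)$, $S\subsetneq R\subseteq T$, are bounded.

Continue these functions along the real axis from 1 to $r=1+1/\Delta$, and then once around the circle $|n|=r$. The coefficients of their triangular differential system are bounded on this path, whose length is $O(r)$. Hence $\tilde E=O(r^k)$ on the path. For odd $k$, the two values of $\tilde E$ at $r$ have sum $2\beta$. For even $k$, they differ by $2\pi i\beta$. Thus
$$\beta=O(r^k),\qquad \max_{|n|=r}|\psi(n)|=O(r^{2k}).\tag{3.9}$$
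In particular, $g-W_{ST}=O(1)$ when $\Delta\ge1/16$.

*Step 3: small $\Delta$.* Let $\Delta<1/16$, fix $M$, and take $N\ge2M+2d+1$. Consider $\Delta^{-1/2}\le n\le2\Delta^{-1/2}$, where $n/r\le2\Delta^{1/2}\le1/2$. By (3.9) and Cauchy's estimates, $\psi$ is there within $O(\Delta^M)$ of a polynomial of bounded degree. Also,
$$n^{k/2}\frac{Z_S}{e_S}=\sum_{S\subseteq R\subseteq T}B_{SR}\,(2\pi)^{-|R\setminus S|/2}e^{-n(\ell_R-\ell_S)}\,n^{|T\setminus R|/2}\,\mathbb E_R\chi_R .$$
By Lemma 3.2 and expansion of the exponentials, this is within $O(\Delta^M)$ of a Laurent polynomial of bounded degree.

It follows from (3.8) that $\beta\eta_k$ is within $O(\Delta^M)$ of the space spanned by $n^{i-k/2}$, $|i|\le i_0$, for some bounded $i_0\ge k$. Substitute $n=\Delta^{-1/2}\nu$. The space is unchanged, and $\eta_k(n)-\eta_k(\nu)$ belongs to it. The function $\eta_k(\nu)$ does not belong to this finite-dimensional space, and so has positive uniform distance from it on $[1,2]$. Therefore $\beta=O(\Delta^M)$.

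*Step 4: replacing $g$ by $W_{ST}$.* Given $N_1$, Steps 2 and 3 show that $g-W_{ST}=O(\Delta^{N_1})$ for all $\Delta$, provided that $N\geq N_1$ was chosen large enough. In particular, $W_{ST}$ is bounded. Take
$$h=\sum_{0\le i<N_1}h_in^{-i},\qquad h_0=\frac{W_{ST}-g}{\Delta},\qquad h_{i+1}=-\frac{(i+k/2)h_i}{\Delta}.$$
All the $h_i$ are bounded, and (3.7) gives $g+\mathcal Lh=W_{ST}+O(n^{-N_1})$. The remainder, multiplied by $Z_T$, is absorbed in the error of (3.4). Since $N_1$ is arbitrary, the induction is complete.

The changes of basis conjugate the constant term of the system, so (3.5) gives $WB^0V=B^0V\operatorname{diag}(\ell)$. Hence the unit triangular matrix $LB^0V$ commutes with $\operatorname{diag}(\ell)$. Since $\ell_S<\ell_T$ for $S\subsetneq T$, it is the identity. ∎

*Proof of Theorem 2.1.* We have $P=\mathbb E_\varnothing(g\chi)/\mathbb E_\varnothing g$, with $g=(a+a_1/n)/a(p_\varnothing)$. Apply Lemma 3.1 to the two parts of $g$ and substitute $Y=B^{-1}Z$. Since $(B^0)^{-1}=VL$ and $a(p_S)V_{\varnothing S}/a(p_\varnothing)=1/u_S$, the coefficient of $Z_T$ in the numerator is a symbol with constant term
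$$\alpha_T=\sum_{S\subseteq T}L_{ST}/u_S.$$
In particular, the $\alpha_T$ are bounded, and $\alpha_\varnothing=1$.

Taking $\chi=1$ shows that the coefficient of $Z_\varnothing$ agrees with the denominator to arbitrarily high order. Thus
$$P=Z_\varnothing+\sum_{T\ne\varnothing}\{\alpha_T+O(n^{-1})\}Z_T+O_\varnothing(n^{-N}).$$
On the other hand, $\hat P=\sum_T\alpha_Te_TF_T$. By (3.6), for every $N$,
$$|\hat P-P|\le\frac Cn\sum_{T\ne\varnothing}|Y_T|+O_\varnothing(n^{-N}).\tag{3.10}$$

Let $\chi$ be the indicator of one orthant, which we may take to be the positive one. Let $p^*$ minimize $I$ on its closure, with value $\ell^*$ and gradient $\tau$. Then $\tau_j\ge0$, $\tau_jp_j^*=0$, and $\tau_j=0$ for $j>d$. Also, $|\tau|\le C\sqrt{\ell^*}$, and $\ell^*$ is bounded. The function $I(y)-\ell^*-\tau^{\mathsf T}y$ lies between two positive multiples of $|y-p^*|^2$.

The resulting upper and lower bounds for $e^{-n(I-\ell^*)}$ factor over the coordinates. For both, the integral in coordinate $j$ has order $n^{-1}(\tau_j+n^{-1/2})^{-1}$. Hence
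$$P\asymp Y_\varnothing\asymp e^{-n\ell^*}\prod_{j\le d}(1+\sqrt n\,\tau_j)^{-1},\qquad
|Y_T|\le CP\prod_{j\in T}(\tau_j+n^{-1/2}).\tag{3.11}$$
By (3.10), $|\hat P-P|\le Cn^{-3/2}(1+\sqrt{n\ell^*})P$. By (3.11), $n\ell^*\le\log(C/P)$ and $\log(e/P)\le Cn$. This proves (2.6) for an orthant.

For a union, add at most $2^d$ such bounds, and use the fact that $p\sqrt{\log(e/p)}$ increases on $(0,1]$. ∎

## 4. Conditional, lattice and posterior approximation

Let $X$ have dimension $d'\ge d$, and suppose that the set where $K$ is finite is open. Assume that $X$ either has a bounded density, or is integer valued with minimal lattice $\mathbb Z^{d'}$. Let $\Omega$ be the interior of its convex support.

We condition on the last $d'-d$ coordinates of $\bar X$ being equal to those of $x\in\Omega$. If $d'=d$, there is no conditioning. In the lattice case, $nx_j$ is an integer plus $1/2$ for $j\le d$, and an integer for $j>d$.

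Let $\hat\tau_S$ maximize $l(\tau)=\tau^{\mathsf T}x-K(\tau)$ subject to $\tau_j=0$ for $j\in D\setminus S$. Let $i_S$ be the determinant of $K''(\hat\tau_S)$ restricted to the free coordinates. Set
$$\ell_S=l(\hat\tau_S)-l(\hat\tau_\varnothing),\qquad
\operatorname{sgn}w_{j|S}=\operatorname{sgn}\hat\tau_{S+j,j},\qquad
u_S=(i_S/i_\varnothing)^{1/2}\prod_{j\in S}\hat\tau_{S,j}.\tag{4.1}$$
In the lattice case, replace each factor $\hat\tau_{S,j}$ of $u_S$ by $2\sinh(\hat\tau_{S,j}/2)$.

**Corollary 4.1.** *With (4.1), the bound (2.6) holds for the conditional probability of any nonempty union of orthants with vertex $(x_1,\dots,x_d)$. It is uniform for $x$ in compact subsets of $\Omega$ and all sufficiently large $n$.*

*Proof.* We use the standard saddlepoint expansion [2, 6, 9]. Uniformly on compact subsets of $\Omega$, the density of $\bar X$, or $n^{d'}$ times its mass function, equals
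$$(n/2\pi)^{d'/2}e^{-nK^*}(\det K'')^{-1/2}\{1+\delta/n+O(n^{-2})\}.$$
Here $K^*$ is the convex conjugate of $K$, the matrix $K''$ is evaluated at the saddlepoint, and $\delta$ is smooth. The expansion also applies to tilted laws and their marginals. In the continuous case their densities lie in some $L^p$, $p>1$, so powers of their characteristic functions are integrable.

In the continuous case, the conditional density of $y=(\bar X_j-x_j)_{j\le d}$ therefore has the form (2.1) on compact sets, up to a factor $1+O(n^{-2})$. Here $I$ is a translated restriction of $K^*$, minus its minimum, and $a=(\det K'')^{-1/2}$. The point $p_S$ corresponds to $K'(\hat\tau_S)$, and $\partial_jI(p_S)=\hat\tau_{S,j}$. Jacobi's identity for complementary minors gives $a(p_S)J_S^{-1/2}=i_S^{-1/2}$. So (2.2) becomes (4.1).

In the lattice case, each orthant is a union of cubes of side $1/n$ centered at lattice points. For smooth $g$, the average of $e^{-nI}g$ over the cube centered at $y$ is
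$$e^{-nI(y)}\{s(y)g(y)+g_1(y)/n+O(n^{-2})\},\qquad s=\prod_{j\le d}\frac{2\sinh(\partial_jI/2)}{\partial_jI},$$
with $g_1$ smooth. Replacing $a$ by $a/s$, and adjusting $a_1$, gives a density of the form (2.1) whose cube probabilities match the lattice masses to relative error $O(n^{-2})$. This produces the stated change in $u_S$.

It remains to localize. Choose a compact convex set $\mathcal C\subset\Omega$ whose interior contains all the points $K'(\hat\tau_S)$ that arise. Let $h_{\mathcal C}$ be its support function. Take a smooth function $\eta$ that vanishes on $(-\infty,0]$, with $\eta''>0$ on $(0,\infty)$ and $\eta''=1$ on $[1,\infty)$. Multiply $K^*$ by a cutoff equal to 1 near $\mathcal C$, and add a large multiple of
$$z\mapsto\int_{|v|=1}\eta\{v^{\mathsf T}z-h_{\mathcal C}(v)\}\,dv.$$
The result agrees with $K^*$ on $\mathcal C$, is strongly convex, and has bounded derivatives of every order at least 2. After extending the amplitudes, we obtain a model satisfying the assumptions of Section 2, with the same $p_S$.

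For each orthant, $p^*$ is one of the $p_S$. For $t$ near $\tau=\nabla I(p^*)$, both the true law and the extended model satisfy $Ee^{nt^{\mathsf T}y}\le Ce^{nI^*(t)}$, where $I^*$ is the conjugate of $I$. For the model this is Laplace's method. For the true law, the ratio $Ee^{nt^{\mathsf T}y}/e^{nI^*(t)}$ is a ratio of two tilted densities, or masses, of the conditioning statistic at their common mean, and so is bounded.

Now $I^*(\tau)=-\ell^*$, $\nabla I^*(\tau)=p^*$, and $\tau^{\mathsf T}y\ge0$ on the orthant. Apply Chernoff's inequality with small perturbations of $\tau$ in each coordinate direction. Under either law, the part of the orthant outside a fixed neighborhood of $p^*$ has probability $O(e^{-n(\ell^*+\epsilon)})$ for some $\epsilon>0$. By (3.11), this is negligible. The orthant probabilities of the two laws thus agree to relative error $O(n^{-2})$, and Theorem 2.1 applies. ∎

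Next, consider a parametric model with log likelihood $l$, maximum likelihood estimate $\hat\theta$ and prior density $\pi$. The model need not be an exponential family. We seek the posterior probability of an event defined by inequalities $\psi_j(\theta)\ge x_j$, $j\le d$, where the $\psi_j$ are smooth and have linearly independent gradients. Use the $\psi_j$ as the first $d$ coordinates near $\hat\theta$.

Let $\hat\theta_S$ be the maximizer near $\hat\theta$ subject to $\psi_j=x_j$, $j\in S$. Let $i_S$ be the determinant of the observed information for the free coordinates there. Then (2.2) reads
$$n\ell_S=l(\hat\theta)-l(\hat\theta_S),\qquad
n^{|S|/2}u_S=\frac{\pi(\hat\theta)}{\pi(\hat\theta_S)}\Big(\frac{i_S}{i_\varnothing}\Big)^{1/2}\prod_{j\in S}\Big\{-\frac{\partial l}{\partial\psi_j}(\hat\theta_S)\Big\},\tag{4.2}$$
and $w_{j|S}$ has the sign of $x_j-\psi_j(\hat\theta_S)$.

**Corollary 4.2.** *Suppose that, on a ball of fixed radius about $\hat\theta$ in these coordinates, $-l''/n\ge c\,\mathrm{Id}$, $\pi\ge c$, and the derivatives of $l/n$ and $\pi$ of each order are bounded. Suppose that the posterior mass outside the ball is $O(e^{-cn})$. Then there is an $\epsilon>0$ such that (2.6) holds with (4.2), uniformly for $|x-\psi(\hat\theta)|\le\epsilon$ and large $n$.*

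*Proof.* Extend $\{l(\hat\theta)-l\}/n$ and $\pi$ from the ball of half the radius, as above. Both the posterior and the extended model give exponentially small mass to its complement. For small $\epsilon$, all the $\hat\theta_S$ lie in this smaller ball. By (3.11), each orthant has probability at least $c'n^{-d/2}e^{-Cn\epsilon^2}$ under the extended model, so the discarded mass is negligible. Apply Theorem 2.1. ∎

## 5. Multivariate normal representation

We now show why functions other than the normal distribution function enter (2.5). Let $X\in\mathbb R^d$ have nonsingular covariance, with $K$ finite near zero. Write $\bar\Phi(z,\Sigma)$ for the upper orthant probability of $N(0,\Sigma)$.

Say that $X$ has a *normal representation* if there are smooth functions $g$, $b$ and $\Sigma$ near $EX$, with $\Sigma$ positive definite, such that for each $x$ near $EX$,
$$P(\bar X\ge x)=e^{-ng(x)+o(n)}\,\bar\Phi\{\sqrt n\,b(x),\Sigma(x)\}.\tag{5.1}$$
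The leading terms in [8, 10, 20] have this form. Requirement (5.1) is much weaker than bounded relative error.

**Theorem 5.1.**

*(a) If $d\le2$, every $X$ has a normal representation, with $g=0$.*

*(b) Let $d\ge3$. Given the moments up to order three of the pairs among $X_1,X_2,X_3$, at most one value of $E\prod_{j\le3}(X_j-EX_j)$ is compatible with a normal representation. If the three are uncorrelated, only zero is compatible.*

*(c) Let $3\le d\le m$, and consider a nondegenerate natural exponential family on $\mathbb R^m$, indexed by the interior of its parameter space. If every rank $d$ linear image of every member has a normal representation, then the family is normal.*

Part (a) is in the spirit of Wang's construction [20]. The derivation of (5.5) below is a case of the Maschke–Pick–Berwald theorem of affine geometry [17]. For a different characterization of the normal family by tail probabilities, see [14].

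*Proof.* Take zero means and unit variances, and let $\Sigma_0$ be the covariance. With maxima over $\tau$ supported on $S$, put
$$\ell_S(x)=\max\{\tau^{\mathsf T}x-K(\tau)\},\qquad
g_S(x)=g(x)+\max\{\tau^{\mathsf T}b(x)-\tfrac12\tau^{\mathsf T}\Sigma(x)\tau\}.$$
By Cramér's theorem, (5.1) says that these two expressions agree when the maxima are instead taken over $\tau\ge0$.

(a) The signed roots are analytic near zero, since $\ell_{S+j}-\ell_S$ vanishes to exactly second order on the hypersurface $\hat\tau_{S+j,j}=0$. For $d=1$, take $b=w_1$. For $d=2$,
$$(w_1+iw_{2|1})(w_1-iw_{2|1})=2\ell_D=(w_2+iw_{1|2})(w_2-iw_{1|2}).$$
Each factor has a nonzero linear part, so it is prime in the ring of convergent complex power series. The linear parts are those of the normal law with the same correlation $\rho_0$. By unique factorization and comparison of linear parts, the quotient
$$\frac{w_2+iw_{1|2}}{w_1-iw_{2|1}}=\rho+i\sqrt{1-\rho^2}\tag{5.2}$$
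is analytic near zero, with value $\rho_0+i\sqrt{1-\rho_0^2}$ there. It has modulus 1, so (5.2) defines an analytic function $\rho(x)\in(-1,1)$.

By (5.2), the normal law with thresholds $(w_1,w_2)$ and correlation $\rho$ has the same four signed roots as $X$. In both problems, the maximum over $\tau\ge0$ is $\ell_S$ for any $S$ such that $w_{j|S\setminus j}\ge0$ for $j\in S$ and $w_{j|S}\le0$ for $j\notin S$. So the two maxima agree.

(b) Write $\simeq$ for equality of Taylor series at zero. We first show that, after relabeling,
$$\ell_S\simeq g_S\qquad\text{for all }S.\tag{5.3}$$
Let $q_S$ be the quadratic part of $\ell_S$, and let $\tau_S(x)$ be the linear part of its maximizer. Consider the nonempty open cone where $\tau_{S,j}>0$ for $j\in S$ and $x_j<(\Sigma_0\tau_S)_j$ for $j\notin S$. For $x$ in this cone and small $t>0$, the first maximum over $\tau\ge0$, evaluated at $tx$, is $\ell_S(tx)$. The second expression is always one of the $g_T(tx)$.

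If no $\ell_S-g_T$ had zero Taylor series, we could choose $x$ in the cone at which all their lowest-order terms are nonzero. This would contradict (5.1). So $\ell_S\simeq g_{T(S)}$ for some $T(S)$.

Now $q_S\le q_R$ holds only if $S\subseteq R$, while $g_T$ increases with $T$. Hence $S\mapsto T(S)$ is a bijection whose inverse preserves inclusion. It is therefore induced by a permutation of the coordinates, which proves (5.3).

Rescaling the normal coordinates, or changing their signs, leaves the $g_S$ unchanged. So we may give $\Sigma$ unit diagonal. By (5.3), we may then assume that $g\simeq0$, $b=x+b_2(x)+\cdots$ and $\Sigma=\Sigma_0+\Sigma_1(x)+\cdots$, where $b_2$ is quadratic and $\Sigma_1$ is linear.

Let $\kappa(\tau)=E(\tau^{\mathsf T}X)^3$. The cubic terms of (5.3) give
$$-\tfrac16\kappa(\tau_S)=\tau_S^{\mathsf T}b_2(x)-\tfrac12\tau_S^{\mathsf T}\Sigma_1(x)\tau_S .$$
Thus, for each $x$, $\kappa$ agrees with a polynomial of degree at most 2 at the eight points $\tau_S(x)$, $S\subseteq\{1,2,3\}$. In the uncorrelated case, these are the vertices of a box. The third mixed difference then gives $EX_1X_2X_3=0$.

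In general, if two values of $EX_1X_2X_3$ were compatible, then $\tau_1\tau_2\tau_3$ would agree with a quadratic at the eight points. Choose $x$ so that each $\tau_S$ has support exactly $S$. The relations $\tau_j\{x_j-(\Sigma_0\tau)_j\}=0$ hold at all eight points, and allow us to remove the squares from the quadratic. Evaluation at the points with $|S|=0,1,2$, in turn, shows that its remaining coefficients vanish. But $\tau_1\tau_2\tau_3\ne0$ at the eighth point. This proves (b).

We record one more consequence of (5.3). Suppose that $X_1,X_2,X_3$ are exchangeable. Take $x=(t,t,t,0,\dots,0)$, and write $\ell_{(k)}$ for $\ell_S$ when $S\subseteq\{1,2,3\}$ has $k$ elements. By (5.3), the first three thresholds have a common Taylor series in $t$. The three correlations then have a common series $\rho$, and
$$\ell_{(1)}/\ell_{(k)}\simeq\rho+(1-\rho)/k.$$
Since the $\ell_{(k)}$ are analytic, it follows for small $t\ne0$ that
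$$\frac1{\ell_{(1)}}-\frac4{\ell_{(2)}}+\frac3{\ell_{(3)}}=0.\tag{5.4}$$
Equivalently, the three points $(1/\ell_{(k)},1/k)$ are collinear.

(c) By (b), at every parameter value, $K'''$ vanishes on triples of vectors that are orthogonal with respect to $K''$. The same is true of its trace-free part $A$. For a unit vector $v$, the form $A(v,\cdot,\cdot)$ on $v^\perp$ is therefore a multiple of the identity. The multiple is $-A(v,v,v)/(m-1)$, since $A$ is trace-free.

Along any great circle, $f=A(v,v,v)$ consequently satisfies $f''=-\{3+6/(m-1)\}f$. But $f$ contains only the frequencies 1 and 3, and $3<3+6/(m-1)\le6$. So $A=0$.

Put $\omega=(\det K'')^{-1/(m+2)}$, and let subscripts denote derivatives. The identity $A=0$ reads
$$\omega K_{ijk}+\omega_iK_{jk}+\omega_jK_{ik}+\omega_kK_{ij}=0.$$
Differentiation shows that $\omega_{il}K_{jk}+\omega_{jl}K_{ik}+\omega_{kl}K_{ij}$ is symmetric in all four indices. In a basis where $K''$ is the identity and $\omega''$ is diagonal, this forces the diagonal entries of $\omega''$ to be equal. Hence $\omega''=\gamma K''$. Differentiating again gives $\gamma_kK_{ij}=\gamma_iK_{jk}$, so $\gamma$ is constant.

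Standardize one member so that $K(0)=0$, $K'(0)=0$ and $K''(0)=\mathrm{Id}$. Then $\omega=1+\lambda^{\mathsf T}\tau+\gamma K$ for a constant vector $\lambda$. The identity $A=0$ says that the left side of the following equation has zero third derivatives, and therefore
$$(1+\lambda^{\mathsf T}\tau)K+\tfrac12\gamma K^2=\tfrac12|\tau|^2.\tag{5.5}$$
Rotate so that $\lambda=\alpha(1,1,1,0,\dots,0)$. By (5.5), the first three coordinates are exchangeable, so (5.4) holds.

Restrict $\tau$ to have $k$ of these coordinates equal to $z/k$, and the rest zero. By (5.5), the graph of $K$ lies on the conic
$$(1+\alpha z)K+\tfrac12\gamma K^2=z^2/(2k).$$
By symmetry, the line $K=tz-\ell_{(k)}$ is tangent to it. The vanishing discriminant gives
$$k(t+\alpha\ell_{(k)})^2=\ell_{(k)}(2-\gamma\ell_{(k)}).$$
The three collinear points $(1/\ell_{(k)},1/k)$ thus lie on the graph of $s\mapsto(ts+\alpha)^2/(2s-\gamma)$. This is a nondegenerate hyperbola unless $\alpha+t\gamma/2=0$. Since $t$ ranges over an interval, $\alpha=\gamma=0$. Hence $K=|\tau|^2/2$. ∎

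## 6. Three examples

The first example is bivariate. Absorb $n$ into the statistics, writing $w$ for $\sqrt n\,w$ and $u_S$ for $n^{|S|/2}u_S$. Suppose that the quotient in (5.2) has positive imaginary part, as it does near the mean and in all the cases below. Formula (2.5) is linear in the $1/u_S$, and is exact for the normal law with the same signed roots. For the upper orthant it therefore becomes
$$\begin{aligned}\hat P={}&\bar\Phi(w_1,w_2;\rho)+\sum_{(j,k)=(1,2),(2,1)}\phi(w_j)\Big(\frac1{u_j}-\frac1{w_j}\Big)\Big\{\bar\Phi(w_{k|j})-\frac{\phi(w_{k|j})}{w_{k|j}}\Big\}\\
&+\phi(w_1)\phi(w_{2|1})\Big(\frac1{u_{12}}-\frac{\sqrt{1-\rho^2}}{w_{1|2}w_{2|1}}\Big).\end{aligned}\tag{6.1}$$

We apply this to the third example of [10]. Three independent means of $n=10$ exponential variables are conditioned on their sum, and two of them must exceed $x$. Table 1 shows the cases from [10] with equal ordinates above the conditional mean. In the second row, for instance, $w_1=1.0676$, $w_{2|1}=2.3987$, $\rho=-0.6693$, $1/u_1=0.9037$ and $1/u_{12}=0.10104$.

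**Table 1.** Conditional continuous case. The last two columns are from Table 3 of [10].

| $x$ | Sum | Formula (6.1) | Kolassa–Li | Exact |
|---|---|---|---|---|
| 2.5 | 7.0 | $6.32\times10^{-2}$ | $6.25\times10^{-2}$ | $6.32\times10^{-2}$ |
| 3.0 | 7.0 | $3.46\times10^{-4}$ | $3.02\times10^{-4}$ | $3.46\times10^{-4}$ |
| 2.5 | 6.5 | $1.56\times10^{-2}$ | $1.49\times10^{-2}$ | $1.56\times10^{-2}$ |
| 3.0 | 6.5 | $1.10\times10^{-6}$ | $9.63\times10^{-7}$ | $1.10\times10^{-6}$ |

The second example is trivariate, and we return to the scaling of Section 2. Put
$$r=\sqrt{2\ell_D},\qquad \nu=\sum_{i}\operatorname{sgn}\Big(w_i\prod_{j\ne i}w_{j|i}\Big)-\operatorname{sgn}(w_1w_2w_3),\qquad
\Theta=\sum_{(i,j,k)}\arctan\frac{w_i\,w_{k|ij}}{r\,w_{j|i}},$$
where the last sum is over the six orderings of $D$.

If $W_{\varnothing D}$ is provisionally set to zero, the constant $\beta$ in (2.4) is $E_{\varnothing D}(0)$. By (2.3), this is a signed sum of centered normal orthant probabilities in at most three dimensions. The classical arcsine formulas give $\beta=\nu/8-\Theta/(4\pi)$. Lemma 2.1 then yields
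$$W_{\varnothing D}=\frac{\pi\nu-2\Theta}{4r}.\tag{6.2}$$

When all the roots are positive, (6.2) has a geometric meaning. For each ordering, form the tetrahedron spanned by a path of three mutually perpendicular edges of lengths $w_i$, $w_{j|i}$ and $w_{k|ij}$. The six tetrahedra share a diagonal of length $r$, and their dihedral angles there sum to $2\pi+2rW_{\varnothing D}$. For a normal law they fit together in Euclidean space. The new coefficient measures their failure to do so.

As an illustration, condition four independent means of $n=10$ exponential variables on having sum 1, and require three of them to exceed 0.3. The successive roots are 0.22207, 0.33760 and 0.75853, and $W_{\varnothing D}=-0.00835$. Formula (2.5) gives $1.42\times10^{-5}$. The exact Dirichlet probability is $1.41\times10^{-5}$.

The third example is the trivariate gamma distribution of [10]. It is the diagonal of a Wishart matrix whose scale matrix has unit diagonal and correlations $1/4$. Let $v_k$ and $m_k$ be the second and third cumulants of the sum of $k$ coordinates. Then
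$$\frac{k}{\ell_{(k)}}=\frac{2v_k}{kt^2}+\frac{2m_k}{3v_kt}+O(1).$$
So (5.4) requires the ratios $m_k/v_k$ to be in arithmetic progression. They are $4$, $76/17$ and $5$. This distribution therefore has no normal representation.
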